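# A short proof of Marshall's lemma in discrete convex estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balabdaoui and Durot (2015) proved that replacing the empirical distribution function by that of the convex least squares estimator at most doubles the supremum distance to any distribution function with a convex pmf on $\mathbb{N}$. We give a short proof of their theorem, whose main step is to sum the subadditivity inequality of a concave sequence over a triangle.

**Keywords:** convex pmf, least squares, Marshall lemma, shape constraints, subadditivity

## 1 Introduction

### 1.1 A brief overview

A Marshall inequality bounds the error of a shape-constrained estimator $\hat F_n$ by that of the empirical distribution function $\mathbb{F}_n$. It takes the form

$$\|\hat F_n-F\|_\infty\le C\,\|\mathbb{F}_n-F\|_\infty$$

for distribution functions $F$ of the prescribed shape. Marshall (1970) obtained $C=1$ when $F$ is concave on $[0,\infty)$ and $\hat F_n$ is the least concave majorant of $\mathbb{F}_n$. Dümbgen et al. (2007) obtained $C=2$ for the least squares estimator (LSE) of a convex density on $[0,\infty)$. Kim et al. (2018) adapted their argument to the log-concave maximum likelihood estimator, for a restricted class of $F$ and with a factor depending on $F$ and on the range of the data.

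The LSE of a convex probability mass function (pmf) on $\mathbb{N}=\{0,1,\dots\}$ was introduced by Durot et al. (2013). For this estimator, Balabdaoui and Durot (2015, Theorem 2.3) obtained $C=2$ for every $F$ with a convex pmf, whether its support is finite or not. The purpose of this note is to give a simpler proof of that theorem, with the same constant and the same assumptions.

### 1.2 Subadditivity versus comparison

The earlier proofs examine $D=\hat F_n-F$ between an extremum and a neighbouring knot of the estimator. For a maximum at $m$ followed by a knot at $b$, the main task is to show that the average of $D$ between these points is at least $\frac23D(m)+\frac13D(b)$. This plan, which we keep, is due to Dümbgen et al. (2007). They carry it out by comparing $D$ with a parabola: they construct an auxiliary linear function, locate the sign change of its difference with $D'$, and integrate twice.

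On the integers the comparison takes more work, because the increments of $D$ need not vanish at an extremum. Balabdaoui and Durot (2015) interpolate the increments to find a real zero, run the sign-change argument, evaluate the resulting sums of squares, and bound the outcome over the position of the zero. This is done once for the maximum and once for the minimum, with separate treatment of extrema next to a knot or in the tail.

We replace all of these steps by one summation. A concave sequence $v$ with $v_0\ge0$ satisfies $v_{i+j}\le v_i+v_j$, and the sum of these inequalities over a triangle is exactly the required bound on the average. No zero of $v$ is needed, so the argument stays on the integers, and one statement covers both extrema with no boundary cases.

Subadditivity of concave functions is classical; see Hille and Phillips (1957) for the general theory, and Sarikaya and Ali (2021) for Hermite–Hadamard inequalities under subadditivity. We are not aware of an earlier use of it for Marshall's lemma.

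## 2 Marshall inequality

Let $\bar p_n$ and $\mathbb{F}_n$ be the empirical pmf and distribution function of $n$ observations in $\mathbb{N}$. The convex LSE $\hat p_n$ minimizes

$$\Phi_n(q)=\frac12\sum_{x\in\mathbb{N}}\big(q(x)-\bar p_n(x)\big)^2$$

over the square-summable convex sequences $q$ on $\mathbb{N}$. This minimizer exists, is unique and is a pmf (Durot et al., 2013, Theorem 1), so it is also the minimizer over convex pmfs. We use no other outside result.

Write $\hat F_n$ for the distribution function of $\hat p_n$. A *knot* is an integer $z\ge1$ with $\hat p_n(z-1)+\hat p_n(z+1)>2\hat p_n(z)$, and $\mathcal{K}_n$ denotes the set of knots together with $0$. All distribution functions vanish at $-1$, and empty sums are zero. For integers $z\ge-1$, put

$$H(z)=\sum_{x=0}^{z-1}\big(\hat F_n(x)-\mathbb{F}_n(x)\big)=\sum_{x\in\mathbb{N}}(z-x)_+\big(\hat p_n(x)-\bar p_n(x)\big).$$

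The usual optimality conditions (Durot et al., 2013, Lemma 2) read

$$H\ge0,\qquad H=0\ \text{ on }\mathcal{K}_n. \tag{2.1}$$

Indeed, $H(-1)=H(0)=0$. For $z\ge1$, $H(z)$ is the derivative at $t=0$ of $\Phi_n\big(\hat p_n+t(z-\cdot)_+\big)$, and the perturbed sequence is convex for all $t\ge0$, and also for small negative $t$ if $z$ is a knot.

Now fix a distribution function $F$ on $\mathbb{N}$ with pmf $p$. With $\|\cdot\|_\infty$ the supremum norm on $\mathbb{N}$, set

$$D=\hat F_n-F,\qquad d=\hat p_n-p,\qquad \varepsilon=\|\mathbb{F}_n-F\|_\infty .$$

Our first statement gathers the consequences of (2.1) that we need. They also appear in the proof of Balabdaoui and Durot (2015).

**Lemma 2.1** *For integers $-1\le y<z$, the average of $D$ over $\{y,\dots,z-1\}$ is at most $\varepsilon$ if $z\in\mathcal{K}_n$, and at least $-\varepsilon$ if $y\in\mathcal{K}_n$.*

**Proof.** This average is within $\varepsilon$ of the average of $\hat F_n-\mathbb{F}_n$, which equals $(H(z)-H(y))/(z-y)$. By (2.1), the latter is nonpositive in the first case and nonnegative in the second. $\square$

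The next statement is the main step.

**Proposition 2.2** *Let $N\ge1$ and $\varepsilon\ge0$. Let $v_0,\dots,v_N$ be a concave sequence with $v_0\ge0$, and let $u_0,\dots,u_N$ satisfy $u_k-u_{k-1}=v_k$ for $1\le k\le N$. If*

$$\frac1N\sum_{k=0}^{N-1}u_k\le\varepsilon\qquad\text{and}\qquad u_N\ge-\varepsilon, \tag{2.2}$$

*then $u_0\le2\varepsilon$.*

**Proof.** Let $T$ be the (possibly empty) set of pairs of integers $i,j\ge1$ with $i+j\le N$. For such a pair, concavity gives $v_{i+j}-v_i\le v_j-v_0$, so that $v_{i+j}\le v_i+v_j$. Summing over $T$, which is symmetric in $i$ and $j$, we get

$$\sum_{i=1}^{N-1}(u_N-u_i)=\sum_{(i,j)\in T}v_{i+j}\le2\sum_{(i,j)\in T}v_j=2\sum_{i=1}^{N-1}(u_{N-i}-u_0).$$

In other words, $(N-1)(2u_0+u_N)\le3\sum_{k=1}^{N-1}u_k$. Adding $3u_0$ to both sides and using (2.2), we find

$$(2N+1)\,u_0\le3\sum_{k=0}^{N-1}u_k-(N-1)\,u_N\le(4N-1)\,\varepsilon ,$$

and hence $u_0\le2\varepsilon$. $\square$

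The theorem follows by reading $D$ forwards from a maximum and backwards from a minimum.

**Theorem 2.3** (Balabdaoui and Durot, 2015) *If $F$ is a distribution function on $\mathbb{N}$ with a convex pmf, then*

$$\|\hat F_n-F\|_\infty\le2\,\|\mathbb{F}_n-F\|_\infty .$$

**Proof.** We have $D(-1)=0$ and $D(x)\to0$ as $x\to\infty$. Moreover, $d$ is concave on any interval of $\mathbb{N}$ with no knot in its interior, since $\hat p_n$ is affine there and $p$ is convex.

If $D$ takes a positive value, let $m\in\mathbb{N}$ be its smallest maximizer. Then $d(m)>0$, so $\hat p_n(m)>0$. As $\hat p_n$ tends to zero, it cannot be affine on $\{m,m+1,\dots\}$, and so there is a smallest knot $b>m$. Take

$$N=b-m,\qquad u_k=D(m+k),\qquad v_k=d(m+k).$$

The sequence $v_0,\dots,v_N$ is concave with $v_0\ge0$, and (2.2) is Lemma 2.1 for the sets $\{m,\dots,b-1\}$ and $\{b\}$. Proposition 2.2 gives $D(m)\le2\varepsilon$.

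If $D$ takes a negative value, let $m\in\mathbb{N}$ be a minimizer, so that $d(m+1)\ge0$. Let $a$ be the largest point of $\mathcal{K}_n$ with $a\le m$. Take

$$N=m+1-a,\qquad u_k=-D(m-k),\qquad v_k=d(m+1-k).$$

Again $v_0,\dots,v_N$ is concave with $v_0\ge0$, and (2.2) is Lemma 2.1 for the sets $\{a,\dots,m\}$ and $\{a-1\}$. Proposition 2.2 gives $-D(m)\le2\varepsilon$. $\square$

**Remark 2.4** The same step applies in the continuous case. Suppose that $u$ has a continuous concave derivative $v$ on $[0,L]$, with $v(0)\ge0$. Integrating $v(s+t)\le v(s)+v(t)$ over the triangle $s,t\ge0$, $s+t\le L$ gives

$$\int_0^L\big(u(L)-u(s)\big)\,ds\le2\int_0^L\big(u(s)-u(0)\big)\,ds .$$

Thus the average of $u$ is at least $\frac23u(0)+\frac13u(L)$. This is the inequality that Dümbgen et al. (2007) derive by comparison with a parabola in the proof of their Lemma 1.
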